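\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newcommand{\eps}{\varepsilon}
\newcommand{\UR}{\mathrm{UR}}
\newcommand{\Seen}{\mathit{Seen}}
\newcommand{\Cur}{\mathit{Cur}}
\newcommand{\Next}{\mathit{Next}}

\title{Verifying Weak and Strong $k$-Step Opacity\\ without Storing the Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is opaque if an intruder who sees only some of its events cannot deduce its secret. Weak and strong $k$-step opacity require the secret to stay hidden for $k$ further observable steps. Balun and Masopust verify both properties in time $O((n+m)2^n)$ and space $O(n2^n)$. Here $n$ is the number of states, $\ell$ is the number of observable events, and $m\le \ell n^2$ is the number of transitions of the projected automaton.
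We improve both bounds at once. On a random-access machine in which a set of states fits into a word, our deterministic algorithm runs in time $O(\ell 2^n)$ and, for $\ell\le 2^{n/2}$, uses $O(2^n/\sqrt n)$ \emph{bits}. This is asymptotically less than one bit per state of a worst-case observer. One run answers the question for every $k$. The systems may be nondeterministic; for strong opacity, as usual, every state is either secret or nonsecret. We also show that the number of stored state estimates is optimal up to a constant factor among algorithms that certify weak opacity by a family of sets that is invariant up to unions.
\end{abstract}

\section{Introduction}
Opacity formalizes the requirement that the observable behavior of a system does not give away a secret. The intruder knows the model, sees the observable events, and maintains an estimate of the state. In state-based opacity, the secret is a set of states (Saboori and Hadjicostis, 2007; Bryans et al., 2008). We refer to Jacob et al.\ (2016) and Yin (2026) for surveys.

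Later observations can sharpen the estimate of an earlier state. Weak $k$-step opacity therefore demands that the intruder cannot establish that the system was in a secret state at a particular moment among the last $k$ observable steps. The cases $k=0$ and $k=\infty$ are current-state and infinite-step opacity. Strong $k$-step opacity, due to Falcone and Marchand (2015), also forbids the intruder to learn that a secret state was visited at some unspecified moment of this period.

Let $n$ be the number of states, $\ell$ the number of observable events, and $m\le\ell n^2$ the number of transitions of the projected automaton. The algorithms for weak $k$-step opacity include
(1) the state estimator of Saboori and Hadjicostis (2011), with time $O(\ell(\ell+1)^k2^n)$,
(2) the two-way observer of Yin and Lafortune (2017), with time $O(\min\{n2^{2n},n\ell^k2^n\})$ after the correction of Lan et al.\ (2020),
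(3) the reverse comparison of Wintenberg et al.\ (2022), with time $O((n+m)(k+1)3^n)$, and
(4) the algorithm of Balun and Masopust (2022), with time $O((n+m)2^n)$ and space $O(n2^n)$ for every $k$.
The last bounds also hold for strong $k$-step opacity of deterministic systems. Further algorithms are due to Ma et al.\ (2021), Han et al.\ (2022), and Li et al.\ (2023), and conditional lower bounds to Balun et al.\ (2023). All these algorithms build the observer or a similar automaton, which can have $\Omega(2^n)$ states.

General methods of graph search reduce the memory only at a price. Linear-time breadth-first search can be implemented with a constant number of bits per vertex (Hagerup, 2018), which still leaves $\Omega(2^n)$ bits. For $k\in\{0,\infty\}$, verification is a reachability problem. The algorithm of Barnes et al.\ (1998) then needs only $2^{n-\Omega(\sqrt n)}$ bits, but its running time has a base larger than two. The method of Savitch (1970) needs polynomial space and time $2^{O(n^2)}$.

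In this paper, we verify both weak and strong $k$-step opacity in
\[
  \text{time } O(\ell 2^n) \qquad\text{with}\qquad O\bigl(2^n/\sqrt n+\ell 2^{n/3}\bigr) \text{ bits of memory}
\]
on a word random-access machine (Theorems~\ref{thm:weak} and~\ref{thm:strong}). The term $\ell 2^{n/3}$ is absorbed whenever $\ell\le2^{n/2}$. In that range, the memory bound of Balun and Masopust drops by a factor of $n^{3/2}$, even if their automaton is charged only one bit per state. The time bound drops by a factor of up to $n^2$. The algorithm finds the least $k$ for which opacity fails, and so it settles all values of $k$ together. We know of no earlier algorithm for either problem that achieves $o(2^n)$ bits within time $O((n+m)2^n)$.

Our starting point is the two-way characterization of Yin and Lafortune (2017). The closest technique is the antichain method of De Wulf et al.\ (2006), which discards a set if a subset of it has been found. Applied to state estimates, this rule is unsound for $k$-step opacity. Applied to pairs of a state and a set, it may keep about $\sqrt n\,2^n$ pairs. We instead discard an estimate when it is a \emph{union} of estimates already found. Reasoning up to unions is used by Bonchi and Pous (2013). Kleitman (1966) bounded the size of union-free families by $O(2^n/\sqrt n)$, and we borrow from him the idea of splitting the ground set and decomposing its parts into chains. Hansel (1966) used chains to encode monotone functions in $O(2^n/\sqrt n)$ bits. What we add is a dynamic structure of this size with constant-time operations, a search that uses it and preserves exact distances, and an equally small index that compares the two directions of the search.

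The transformation of strong to weak opacity by Balun and Masopust may quadruple the number of states, which our algorithm cannot afford. We give a construction that keeps the state set and also applies to nondeterministic systems.

Our gains are polynomial factors; the base two of the exponential is unchanged. Theorem~\ref{thm:cert} shows that storing $\Theta(2^n/\sqrt n)$ sets is unavoidable for a natural class of certificates. It is not a lower bound for arbitrary algorithms.

\section{Preliminaries}
Let $\mathbb N_\infty=\{0,1,2,\dots\}\cup\{\infty\}$. A \emph{discrete-event system} (DES) is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with $I\ne\emptyset$, whose alphabet is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. The function $\delta$ is extended to sets of states and sets of strings in the usual way, and $L(G)=\{s\mid\delta(I,s)\ne\emptyset\}$. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases unobservable events. We put $n=|Q|$ and $\ell=|\Sigma_o|\ge1$. The \emph{projected automaton} $P(G)$ has a transition $(p,a,q)$ whenever $a\in\Sigma_o$ and $q\in\delta(p,P^{-1}(a))$; it has $m$ transitions.

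The \emph{unobservable reach} of $X\subseteq Q$ is $\UR(X)=\delta(X,P^{-1}(\eps))$. For $u,v\in\Sigma_o^*$, let
\[
  X_u=\delta(I,P^{-1}(u)),\qquad Y_v=\{q\in Q\mid \delta(q,P^{-1}(v))\neq\emptyset\}.
\]
The \emph{estimates} $X_u$ are the states of the \emph{observer} of $G$.

A map $f\colon2^Q\to2^Q$ is \emph{additive} if $f(X)=\bigcup_{q\in X}f(\{q\})$ for all $X$. A family $\mathcal G$ \emph{generates} a family $\mathcal R\subseteq 2^Q$ if $\mathcal G\subseteq\mathcal R$ and every member of $\mathcal R$ is a union of members of $\mathcal G$. The second condition says that for all $q\in X\in\mathcal R$, some $X'\in\mathcal G$ satisfies $q\in X'\subseteq X$.

We use a random-access machine with words of $\Theta(n+\log\ell)$ bits and unit-cost arithmetic, shifts, and bitwise operations. Thus a set of states can be used as an index in constant time, as in the usual bound $O(\ell2^n)$ for constructing the observer. The input is read-only. Memory is measured in writable bits, and arrays are packed. We assume that the unobservable transitions are given as a single relation; otherwise, one scan of the input merges them. States are numbered, sets are bit vectors, and an \emph{interval} is a set of consecutively numbered states. By adding isolated nonsecret states, we may assume $n\ge10$.

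We need the theorem of de Bruijn et al.\ (1951): the subsets of an $r$-element set can be partitioned into $\binom r{\lfloor r/2\rfloor}=O(2^r/\sqrt r)$ chains under inclusion. Their recursive construction takes time $2^rr^{O(1)}$.

\section{Verification of Weak {\it k}-Step Opacity}
Let $Q_S,Q_{NS}\subseteq Q$ be the sets of secret and nonsecret states. In this section, they are arbitrary; in particular, a state may belong to neither.

\begin{defn}
For $k\in\mathbb N_\infty$, the DES $G$ is \emph{weakly $k$-step opaque} if, whenever strings $s,t$ satisfy $|P(t)|\le k$ and $\delta(\delta(I,s)\cap Q_S,t)\ne\emptyset$, some strings $s',t'$ with $P(s')=P(s)$ and $P(t')=P(t)$ satisfy $\delta(\delta(I,s')\cap Q_{NS},t')\neq\emptyset$.
\end{defn}

We solve a slightly more general problem, which will also cover strong opacity.

\begin{defn}
A \emph{two-way instance} over $Q$ consists of disjoint sets $A,B\subseteq Q$, sets $S_\eps,T_\eps\subseteq Q$, and additive maps $f_a,g_a$ for $a\in\Sigma_o$, given by their values on singletons. Put $S_{ua}=f_a(S_u)$ and $T_{av}=g_a(T_v)$. Two sets $X,Y\subseteq Q$ \emph{conflict} if
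\[
  X\cap Y\cap A\ne\emptyset\qquad\text{and}\qquad X\cap Y\cap B=\emptyset .
\]
The \emph{delay} of the instance is the least $|v|$ such that $S_u$ and $T_v$ conflict for some $u$, or $\infty$ if there is no conflict.
\end{defn}

The \emph{weak instance} of $G$ has $A=Q_S\setminus Q_{NS}$, $B=Q_{NS}$, $S_\eps=\UR(I)$, $T_\eps=Q$, and
\[
  f_a(X)=\delta(X,P^{-1}(a)),\qquad g_a(Y)=\{q\mid \delta(q,P^{-1}(a))\cap Y\ne\emptyset\}.
\]
Hence $S_u=X_u$ and $T_v=Y_v$. The next lemma is the characterization behind the two-way observer.

\begin{lem}[Yin and Lafortune, 2017]\label{lem:twoway}
$G$ is weakly $k$-step opaque if and only if the delay of its weak instance is infinite or greater than $k$.
\end{lem}
\begin{proof}
Fix $u,v\in\Sigma_o^*$. Strings $s\in P^{-1}(u)$ and $t\in P^{-1}(v)$ with $\delta(\delta(I,s)\cap Q_S,t)\ne\emptyset$ exist exactly if $X_u\cap Y_v\cap Q_S\neq\emptyset$. The same holds for $Q_{NS}$. Thus opacity fails exactly if, for some $u$ and some $v$ with $|v|\le k$, the set $X_u\cap Y_v$ meets $Q_S$ and misses $Q_{NS}$. This is a conflict.
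\end{proof}

Algorithm~\ref{alg:main} computes the delay. It first finds a small family $\mathcal G$ that generates all sets $S_u$. From $\mathcal G$, it builds an index that recognizes the conflicting sets. It then searches the sets $T_v$ in the order of increasing $|v|$, again only up to unions. The reason that unions may be skipped is the following observation:
\begin{equation}\label{eq:mono}
\begin{gathered}
  \text{if $X,Y$ conflict and $q\in X\cap Y\cap A$, then so do all $X',Y'$}\\
  \text{with $q\in X'\subseteq X$ and $q\in Y'\subseteq Y$.}
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{The delay of a two-way instance}\label{alg:main}
\begin{algorithmic}[1]
\State Renumber the states so that $A$ and $B$ are intervals
\State Run Algorithm~\ref{alg:search} on $S_\eps$ and $(f_a)$; let $\mathcal G$ be the returned family
\State Build the index of Lemma~\ref{lem:index} for $\mathcal G$
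\State Run Algorithm~\ref{alg:search} on $T_\eps$ and $(g_a)$
\State \quad As soon as a set reported in round $d$ conflicts with a member of $\mathcal G$, \Return $d$
\State \Return $\infty$
\end{algorithmic}
\end{algorithm}

For an example, take the states $1,2,3$, the initial state $1$, and the observable transitions $(1,a,1)$, $(1,a,2)$, and $(2,b,3)$. State $2$ is secret and the others are nonsecret. No estimate conflicts with $Y_\eps=Q$, but $X_a=\{1,2\}$ conflicts with $Y_b=\{2\}$. The delay is one. Discarding $X_a$ because it contains $X_\eps=\{1\}$ would lose this violation. Our search keeps $X_a$, since no smaller estimate accounts for its element $2$.

\subsection{Storing Families of Sets}
Testing whether a set is a union of stored sets is expensive in general. We therefore compare sets only in a weaker order, for which the test is cheap and antichains are still small.

\begin{lem}\label{lem:store}
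Let $R_1,R_2\subseteq Q$ be disjoint intervals, each with between $n/10$ and $n/2$ states. There is a partial order $\preceq$ on $2^Q$ such that
\[
  X\preceq X'\quad\text{implies}\quad X\subseteq X'\ \text{ and }\ X'\setminus X\subseteq R_1\cup R_2,
\]
and every $\preceq$-antichain has $O(2^n/\sqrt n)$ members. Moreover, there is a data structure, called a \emph{store}, that holds a $\preceq$-antichain in $O(2^n/\sqrt n)$ bits and supports the following operations in constant time:
\begin{enumerate}
\item test whether $X$ is \emph{covered}, that is, whether $X'\preceq X$ for some member $X'$;
\item \emph{insert} $X$: if $X$ is not covered, add it and delete the other members $X'\succeq X$;
\item \emph{pop}: remove and return some member, or report that there is none.
\end{enumerate}
Creating an empty store and listing the members of a store take time $O(2^n/\sqrt n)$.
\end{lem}
\begin{proof}
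Let $\sigma=\lceil\sqrt n\rceil$. For $j=1,2$ and $r=|R_j|$, partition $2^{R_j}$ into $\binom r{\lfloor r/2\rfloor}$ chains. Cut each chain into consecutive \emph{pieces} of $\sigma$ sets, the last of which may be shorter. There are at most $\binom r{\lfloor r/2\rfloor}+2^r/\sigma=O(2^r/\sqrt n)$ pieces, because $r\ge n/10$. Tabulate the piece and the position of every subset of $R_j$, and also the inverse map. This takes $2^{n/2}n^{O(1)}$ time and bits.

Two subsets of $Q$ lie in the same \emph{cell} if they agree outside $R_1\cup R_2$ and, for $j=1,2$, their intersections with $R_j$ lie in the same piece. The number of cells is
\[
  2^{n-|R_1|-|R_2|}\cdot O(2^{|R_1|}/\sqrt n)\cdot O(2^{|R_2|}/\sqrt n)=O(2^n/n).
\]
Define $X\preceq X'$ if the two sets lie in the same cell and $X\subseteq X'$. Within its cell, a set is determined by its positions in the two pieces, which form a point of the grid $\{1,\dots,\sigma\}^2$. On these points, $\preceq$ is the coordinatewise order. We number the cells in mixed radix. The tables then convert a set to its cell number and point, and back, in constant time.

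The points of an antichain in the grid have distinct rows and distinct columns, and the columns decrease as the rows increase. Hence the antichain has at most $\sigma$ points, and it is determined by its set of rows and its set of columns. We encode it by these $2\sigma$ bits. Summing over the cells gives $O(2^n/\sqrt n)$ members and $O(2^n/\sqrt n)$ bits.

There are only $2^{O(\sqrt n)}$ pairs of a code and a point. For each pair, we tabulate whether the point is covered and the code that results from inserting it. For each nonempty code, we tabulate one of its points and the code that results from removing it. This implements the first two operations, and it allows us to list the members cell by cell.

To pop, we must find a nonempty cell. Group the cells into \emph{pages} of $\sigma$ cells. Each page has a $\sigma$-bit mask of its nonempty cells, and a table maps each nonzero mask to one of its set bits. Keep the numbers of the nonempty pages on a stack. There are $O(2^n/n^{3/2})$ pages and each stack entry has $O(n)$ bits, so the stack fits into the memory bound. An insertion never empties a cell, and it pushes a page if that page was empty. A pop takes a member from the top page and removes the page from the stack if it becomes empty.
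\end{proof}

As long as nothing is popped, a set is covered exactly if it lies above, in the order $\preceq$, some set on which an insertion was called.

\subsection{Searching up to Unions}
Partition $Q$ into intervals $Q_1,Q_2,Q_3$ whose sizes differ by at most one. Let $\preceq_i$ be the order of Lemma~\ref{lem:store} for the two intervals other than $Q_i$. Then
\begin{equation}\label{eq:block}
  X'\preceq_iX\quad\text{implies}\quad X'\subseteq X\ \text{ and }\ X'\cap Q_i=X\cap Q_i .
\end{equation}
A set covered in all three orders is therefore a union of three stored sets. Algorithm~\ref{alg:search} is a breadth-first search that skips such sets. Its stores with index $i$ use the order $\preceq_i$. The frontier is kept in stores as well, since an ordinary queue could be too large.

\begin{algorithm}[ht]
\caption{Breadth-first search up to unions}\label{alg:search}
\begin{algorithmic}[1]
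\Require A set $S\subseteq Q$ and additive maps $h_a$ for $a\in\Sigma_o$
\Procedure{Offer}{$X$}
  \For{$i=1,2,3$}
    \If{$X$ is not covered in $\Seen_i$} insert $X$ into $\Seen_i$ and $\Next_i$ \EndIf
  \EndFor
\EndProcedure
\State Create empty stores $\Seen_i,\Cur_i,\Next_i$ for $i=1,2,3$
\State \Call{Offer}{$S$}; \ $d:=0$
\While{some $\Next_i$ is nonempty} \Comment{round $d$}
  \State Exchange the names $\Cur_i$ and $\Next_i$ for $i=1,2,3$
  \While{some $\Cur_i$ is nonempty}
    \State Pop a set $X$ from $\Cur_i$ and \emph{report} it
    \State Call \Call{Offer}{$h_a(X)$} for every $a\in\Sigma_o$
  \EndWhile
  \State $d:=d+1$
\EndWhile
\State \Return the family $\mathcal G$ held in $\Seen_1,\Seen_2,\Seen_3$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:search}
Let $\mathcal R_d$ be the family of sets obtained from $S$ by at most $d$ applications of the maps $h_a$, and let $\mathcal R=\bigcup_d\mathcal R_d$. Let $\mathcal P_d$ be the family of sets reported by Algorithm~\ref{alg:search} in rounds $0,\dots,d$, where rounds after termination are empty. Then:
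\begin{enumerate}
\item every set is reported at most three times;
\item $\mathcal P_d$ generates $\mathcal R_d$ for every $d$;
\item $\mathcal G$ generates $\mathcal R$ and has $O(2^n/\sqrt n)$ members.
\end{enumerate}
\end{lem}
\begin{proof}
A set is inserted into $\Next_i$ only if it is not covered in $\Seen_i$. Afterwards it remains covered in $\Seen_i$, from which nothing is popped. This proves~(1), and hence termination.

To prove (2), note that the only set reported in round $0$ is $S$, and that every set reported in round $d+1$ is an image of a set reported in round $d$. Hence $\mathcal P_d\subseteq\mathcal R_d$. We next show:
\begin{quote}
$(*)$ If $X$ is offered before round $d$ begins, then for each $i$ there is $X'\in\mathcal P_d$ with $X'\preceq_iX$.
\end{quote}
Just after the offer, $\Seen_i$ has a member $X''\preceq_iX$, possibly $X$ itself. When $X''$ entered $\Seen_i$, it was also inserted into $\Next_i$. It stayed covered there until the next exchange, which opened a round with number at most $d$. All members of that store were reported in that round, and one of them satisfies $X'\preceq_iX''\preceq_i X$. This proves $(*)$.

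We show by induction on $d$ that for $q\in X\in\mathcal R_d$, there is $X'\in\mathcal P_d$ with $q\in X'\subseteq X$. Let $i$ be such that $q\in Q_i$. If $X=S$, the claim follows from $(*)$ and~\eqref{eq:block}. Otherwise, $X=h_a(Z)$ with $Z\in\mathcal R_{d-1}$. By additivity, $q\in h_a(\{p\})$ for some $p\in Z$. By induction, some $Z'\in\mathcal P_{d-1}$ satisfies $p\in Z'\subseteq Z$. Then $q\in h_a(Z')\subseteq X$, and $h_a(Z')$ is offered before round $d$. By $(*)$, some $X'\in\mathcal P_d$ satisfies $X'\preceq_ih_a(Z')$. By~\eqref{eq:block}, $q\in X'\subseteq X$.

To prove (3), observe that all offered sets belong to $\mathcal R$, and so $\mathcal G\subseteq\mathcal R$. Let $q\in X\in\mathcal R$ with $q\in Q_i$. By~(2), some reported set $X'$ satisfies $q\in X'\subseteq X$. This set was offered, and so it is covered in $\Seen_i$ at the end. By~\eqref{eq:block}, a member covering it contains $q$ and is contained in $X$. The bound on $|\mathcal G|$ follows from Lemma~\ref{lem:store}.
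\end{proof}

\subsection{Detecting Conflicts}
Comparing all members of the two families would take almost $4^n$ steps. The subset transform of Yates (1937) avoids this, but its table may have $\Omega(2^n)$ bits. We compute the table in slices and compress each slice before computing the next.

\begin{lem}\label{lem:index}
Let $A$ and $B$ be disjoint intervals, and let $\mathcal G$ be a family that can be listed in time $O(2^n/\sqrt n)$. In time $O(2^n)$ and with $O(2^n/\sqrt n)$ additional bits, we can build an index that decides in constant time whether a given set $Y$ conflicts with a member of $\mathcal G$.
\end{lem}
\begin{proof}
We may assume $A\ne\emptyset$. For $Z\subseteq B$, let
\[
  D(Z)=\bigcup\{X\cap A\mid X\in\mathcal G,\ X\cap B\subseteq Z\}.
\]
Then
\begin{equation}\label{eq:test}
  \text{$Y$ conflicts with a member of $\mathcal G$}\iff Y\cap D(B\setminus Y)\ne\emptyset .
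\end{equation}

If $|B|<n/2$, we tabulate $D$. Start with empty entries, and add $X\cap A$ to the entry $X\cap B$ for every $X\in\mathcal G$. Then make one \emph{pass} for each $b\in B$, in which every entry $Z\not\ni b$ is added to the entry $Z\cup\{b\}$. The table has $O(n2^{n/2})$ bits, the passes take time $O(n2^{n/2})$, and \eqref{eq:test} answers the queries.

Now let $|B|\ge n/2$. Let $J$ consist of the last $t=\lceil\frac12\log_2n\rceil$ states of $B$. For $H\subseteq J$, the \emph{slice} of $H$ is the table of the values $D(H\cup Z)$, indexed by $Z\subseteq B\setminus J$. Give each entry $\alpha$ bits, where $\alpha$ is the least power of two with $\alpha\ge|A|$. Since $\alpha\le2^{|A|}$ and $|A|+|B|\le n$, a slice occupies
\[
  \alpha\,2^{|B|-t}\le2^{n-t}\le 2^n/\sqrt n
\]
bits. To compute it, list $\mathcal G$ and, for each $X$ with $X\cap J\subseteq H$, add $X\cap A$ to the entry $X\cap(B\setminus J)$. Then make the passes for the elements of $B\setminus J$.

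Each pass can be performed on whole words. The pass for the element with bit position $j$ combines bits at distance $\alpha2^j$ in the packed slice. Cut the slice into segments of $\omega$ bits, where $\omega$ is the power of two with $n\le\omega<2n$. If $\alpha2^j\ge\omega$, the pass takes bitwise disjunctions of pairs of segments. Otherwise, it applies one mask, one shift, and one disjunction within each segment, and the mask is the same for all segments. A pass thus takes time $O(2^{n-t}/n+n)$. There are at most $n$ passes, so the slice is computed in time $O(2^n/\sqrt n)$.

Create a store for two disjoint intervals $R_1,R_2\subseteq B$ of size $\lfloor n/4\rfloor$. For each $H\subseteq J$ in turn, compute the slice of $H$ and run through the $2^{n-t}$ sets $Y$ with $J\setminus Y=H$. Test each of them by~\eqref{eq:test}, and insert $Q\setminus Y$ into the store if the test succeeds. All slices reuse the same memory. There are $2^t<2\sqrt n$ of them, so the total time is $O(2^n)$.

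We claim that $Y$ conflicts with a member of $\mathcal G$ if and only if $Q\setminus Y$ is covered in this store. If $Y$ conflicts, its complement was inserted and is covered. Conversely, suppose that $Q\setminus Y'\preceq Q\setminus Y$, where $Y'$ conflicts with some $X\in\mathcal G$. Then $Y\subseteq Y'$ and $Y'\setminus Y\subseteq B$. Hence $Y\cap A=Y'\cap A$ and $Y\cap B\subseteq Y'\cap B$, and so $Y$ conflicts with $X$ as well.
\end{proof}

\subsection{Correctness and Complexity}

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} returns the delay of a given two-way instance. It runs in time $O(\ell2^n)$ and uses $O(2^n/\sqrt n+\ell2^{n/3})$ bits.
\end{thm}
\begin{proof}
Suppose that the algorithm returns a finite $d$. By Lemma~\ref{lem:search}, the two conflicting sets are of the form $S_u$ and $T_v$ with $|v|\le d$. Hence the delay is at most $d$.

Conversely, suppose that $S_u$ and $T_v$ conflict, and let $q\in S_u\cap T_v\cap A$. By Lemma~\ref{lem:search}(3), some $X\in\mathcal G$ satisfies $q\in X\subseteq S_u$. By Lemma~\ref{lem:search}(2), the second search, if not stopped earlier, reports in a round at most $|v|$ a set $Y$ with $q\in Y\subseteq T_v$. By~\eqref{eq:mono}, $X$ and $Y$ conflict. The algorithm therefore returns a value that is at most $|v|$. This proves correctness.

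We evaluate the maps by table lookup, as in Arlazarov et al.\ (1970). Split $Q$ into four intervals of at most $\lceil n/4\rceil$ states. For each of the $2\ell$ maps, tabulate the images of all subsets of each interval. Each nonempty subset needs one union with an earlier entry. The tables take time $O(\ell2^{n/4})$ and $O(\ell n2^{n/4})=O(\ell2^{n/3})$ bits. By additivity, the image of any set is the union of four entries.

By Lemma~\ref{lem:search}(1), each search makes at most $3\cdot2^n$ reports, and every round makes at least one. A report is followed by $\ell$ evaluations and offers and by at most one query to the index, each taking constant time. Building the index takes time $O(2^n)$. Besides the tables, the memory holds a constant number of stores and what Lemma~\ref{lem:index} requires.
\end{proof}

\begin{thm}\label{thm:weak}
For a DES with $n$ states and $\ell$ observable events, weak $k$-step opacity can be decided deterministically, for all $k\in\mathbb N_\infty$ at once, in time $O(\ell2^n)$ with $O(2^n/\sqrt n+\ell2^{n/3})$ bits. For $\ell\le2^{n/2}$, the memory is $O(2^n/\sqrt n)$ bits.
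\end{thm}
\begin{proof}
The weak instance is obtained by one transitive closure and $O(\ell)$ products of Boolean $n\times n$ matrices, in time $O(\ell n^3)$ and with $O(\ell n^2)$ bits. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:twoway}.
\end{proof}

We now compare this with the earlier bounds. After removing the events that label no transition, we have $\ell\le m$, so the time never exceeds $O((n+m)2^n)$. Balun and Masopust (2022) point out that, for very small $k$, the state estimator and the two-way observer have better bounds than their algorithm. Our time is within the bound of the state estimator for every $k$, and within the bound $O(n\ell^k2^n)$ of the two-way observer for every $k\ge1$.

If $\ell$ is so large that the tables dominate the memory, we can omit them and evaluate the maps by scanning transition lists of total length $O(m)$. This gives the original time $O((n+m)2^n)$, with $O(2^n/\sqrt n)$ bits in addition to the lists.

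Theorem~\ref{thm:weak} also decides language inclusion for two nondeterministic automata with $n$ states in total, within the same bounds. Take their disjoint union and $k=0$. The accepting states of the first automaton are secret, and those of the second are nonsecret.

\subsection{The Size of Certificates}
Consider the weak instance of $G$. A family $\mathcal C\subseteq2^Q$ is a \emph{$k$-certificate} if
\begin{enumerate}
\item $X_\eps$ and all sets $f_a(X)$, for $X\in\mathcal C$ and $a\in\Sigma_o$, are unions of members of $\mathcal C$, and
\item no member of $\mathcal C$ conflicts with a set $Y_v$ with $|v|\le k$.
\end{enumerate}
By additivity, the unions of members of $\mathcal C$ are closed under all maps $f_a$, and so they include every estimate. By~\eqref{eq:mono} and Lemma~\ref{lem:twoway}, a $k$-certificate proves weak $k$-step opacity. The states of the observer of an opaque system form one. In general, the members need not be estimates, so the notion also allows invariants that are coarser than the observer.

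\begin{thm}\label{thm:cert}
Let $k\in\mathbb N_\infty$. Every weakly $k$-step opaque DES with $n$ states has a $k$-certificate with $O(2^n/\sqrt n)$ members. For every $n\ge5$, there is a weakly $k$-step opaque deterministic DES with $n$ states and two observable events, every $k$-certificate of which has at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}=\Omega(2^n/\sqrt n)$ members.
\end{thm}
\begin{proof}
The family $\mathcal G$ of Algorithm~\ref{alg:main} consists of estimates and generates all of them. If $G$ is weakly $k$-step opaque, it is therefore a $k$-certificate.

For the lower bound, let $r=n-1$ and $h=\lfloor r/2\rfloor\ge2$. The states are $0,1,\dots,r$, and $0$ is initial. For $j=1,\dots,h$, an unobservable event $e_j$ leads from $0$ to $j$. On $\{1,\dots,r\}$, the observable event $a$ acts as the cycle $(1\,2\cdots r)$, and the observable event $b$ as the transposition $(1\,2)$. The states $1,\dots,h-1$ are secret and the others are nonsecret.

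Every permutation of $\{1,\dots,r\}$ is induced by a nonempty string over $\{a,b\}$. The estimates are thus $\{0,\dots,h\}$ and all $h$-element subsets of $\{1,\dots,r\}$. Each of them contains a nonsecret state, and $Y_v=Q$ for all $v$. Hence the system is weakly $k$-step opaque.

Let $\mathcal C$ be a $k$-certificate. Suppose that it has a nonempty member $X\subseteq\{1,\dots,r\}$ with $|X|<h$. Some string maps $X$ onto a nonempty subset of $Q_S$. This subset is a union of members of $\mathcal C$, and any nonempty one of them conflicts with $Y_\eps=Q$, a contradiction. Every $h$-element subset of $\{1,\dots,r\}$ is a union of members, and we have excluded its nonempty proper subsets. It must therefore be a member itself.
\end{proof}

The number of bits of the stores is also optimal for their task. Three stores retain a generating family of an arbitrary sequence of offered sets. Distinct families of $\lfloor n/2\rfloor$-element sets have distinct generating families, and so any structure with this ability needs $\Omega(\binom n{\lfloor n/2\rfloor})$ bits.

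\section{Verification of Strong {\it k}-Step Opacity}
In this section, $Q_{NS}=Q\setminus Q_S$. A \emph{path} is a sequence $q_0a_1q_1\cdots a_rq_r$ with $q_i\in\delta(q_{i-1},a_i)$, and its \emph{observation} is $P(a_1\cdots a_r)$. It is a \emph{run} if $q_0\in I$.

\begin{defn}
A run $q_0a_1q_1\cdots a_rq_r$ is \emph{$k$-safe} if $q_i\in Q_{NS}$ for every $i$ with $|P(a_{i+1}\cdots a_r)|\le k$. The DES $G$ is \emph{strongly $k$-step opaque} if every string of $P(L(G))$ is the observation of a $k$-safe run.
\end{defn}

For a deterministic DES, runs correspond to strings, and this is the definition of Falcone and Marchand (2015) used by Balun and Masopust (2022).

\subsection{A Two-Way Instance on the Same States}
For $u\in\Sigma_o^*$, let $E_u$ be the set of states in which the system can be at the instant when $u$ is completed:
\[
  E_\eps=I,\qquad E_{ua}=\delta(X_u,a).
\]
Thus $X_u=\UR(E_u)$. Let $N_v$ be the set of first states of paths that have observation $v$ and visit only nonsecret states. In particular, $N_\eps=Q_{NS}$. We call a pair $(u,v)$ \emph{bad} if $uv\in P(L(G))$ and $E_u\cap N_v=\emptyset$.

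\begin{lem}\label{lem:bad}
$G$ is strongly $k$-step opaque if and only if there is no bad pair $(u,v)$ with $|v|\le k$.
\end{lem}
\begin{proof}
Let $G$ be strongly $k$-step opaque, let $uv\in P(L(G))$, and let $|v|\le k$. Take a $k$-safe run with observation $uv$. Cut it just after the last event of $u$, or at its beginning if $u=\eps$. The state at the cut belongs to $E_u$. This state and all later ones are followed by at most $k$ observable events, so they are nonsecret. Hence the state at the cut also belongs to $N_v$.

Conversely, assume that there is no such bad pair. Write $w\in P(L(G))$ as $uv$ with $|v|=\min\{k,|w|\}$, and take $q\in E_u\cap N_v$. There is a run to $q$ with observation $u$ that has no events if $u=\eps$ and ends with an observable event otherwise. Extend it by a path from $q$ that has observation $v$ and visits only nonsecret states. There are positions before the junction only if $u\ne\eps$. In that case $|v|=k$, and each of these positions is followed by at least $k+1$ observable events. The run is therefore $k$-safe.
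\end{proof}

Recognizing a bad pair seems to need two sets in each direction: one to check that $uv$ can be observed, and one to check that $E_u\cap N_v$ is empty. For a bad pair with shortest $v$, however, the first condition has a secret state as a witness, whereas the second concerns only nonsecret states. The two sets can therefore share one subset of $Q$.

\begin{construction}\label{con:strong}
Let $\varphi(X)=(X\cap Q_{NS})\cup(\UR(X)\cap Q_S)$. The \emph{strong instance} of $G$ has
\[
  A=Q_S,\quad B=Q_{NS},\quad S_\eps=\varphi(I),\quad T_\eps=Q,\quad f_a(X)=\varphi(\delta(\UR(X),a)).
\]
A state $q$ belongs to $g_a(Y)$ if there is a path from $q$ to $Y\cap Q_{NS}$ that consists of unobservable events followed by $a$ and that, in the case $q\in Q_{NS}$, visits only nonsecret states. All these maps are additive.
\hfill$\diamond$
\end{construction}

For an illustration, consider the example of Balun and Masopust (2022), the path $1\xrightarrow{a}2\xrightarrow{e}3\xrightarrow{a}4$ with initial state $1$, where only $e$ is unobservable and only $2$ is secret. The estimate $X_a=\{2,3\}$ contains a nonsecret state, and the system is current-state opaque. In the strong instance, $S_a=\{2\}$ conflicts with $T_\eps=Q$. Accordingly, the system is not strongly $0$-step opaque.

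\begin{thm}\label{thm:red}
$G$ is strongly $k$-step opaque if and only if the delay of its strong instance is infinite or greater than $k$.
\end{thm}
\begin{proof}
Since $X\subseteq\varphi(X)\subseteq\UR(X)$, we have $\UR(\varphi(X))=\UR(X)$. Induction on $|u|$ gives $S_u=\varphi(E_u)$, that is,
\begin{equation}\label{eq:S}
  S_u\cap Q_{NS}=E_u\cap Q_{NS},\qquad S_u\cap Q_S=X_u\cap Q_S .
\end{equation}
Induction on $|v|$ gives
\begin{equation}\label{eq:T}
  T_v\cap Q_{NS}=N_v,\qquad T_{av}\cap Q_S=\{q\in Q_S\mid\delta(\UR(\{q\}),a)\cap N_v\ne\emptyset\}.
\end{equation}
In particular, $S_u\cap T_v\cap B=E_u\cap N_v$ and $T_v\subseteq Y_v$. By Lemma~\ref{lem:bad}, it suffices to show that the delay equals the least length of $v$ in a bad pair $(u,v)$, taken to be $\infty$ if there is none.

If $S_u$ and $T_v$ conflict, then $E_u\cap N_v=\emptyset$. Moreover, $S_u\cap T_v\subseteq X_u\cap Y_v$ is nonempty, and so $uv\in P(L(G))$. Hence $(u,v)$ is bad.

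Conversely, let $(u,v)$ be a bad pair with $|v|$ least among all bad pairs. Then $S_u\cap T_v\cap B=\emptyset$, and it remains to find a secret state in $S_u\cap T_v$.

If $v=\eps$, then $E_u$ is nonempty because $u\in P(L(G))$, and it misses $N_\eps=Q_{NS}$. By~\eqref{eq:S}, any element of $E_u$ is a secret state of $S_u\cap T_\eps$.

If $v=av'$, then $(ua,v')$ is not bad by minimality, and so there is $r\in E_{ua}\cap N_{v'}$. Some path from a state $p\in E_u$ to $r$ consists of unobservable events followed by $a$. If it visited only nonsecret states, then $p$ would belong to $E_u\cap N_v$, which is empty. It therefore visits a secret state $q$, and it does so before the event $a$, since $r$ is nonsecret. Then $q\in X_u\cap Q_S\subseteq S_u$ by~\eqref{eq:S}, and $q\in T_{av'}$ by~\eqref{eq:T}. Thus $S_u$ and $T_v$ conflict.
\end{proof}

\subsection{Complexity Analysis}

\begin{thm}\label{thm:strong}
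For a possibly nondeterministic DES with $n$ states, $\ell$ observable events, and $Q_{NS}=Q\setminus Q_S$, strong $k$-step opacity can be decided deterministically, for all $k\in\mathbb N_\infty$ at once, in time $O(\ell2^n)$ with $O(2^n/\sqrt n+\ell2^{n/3})$ bits. For $\ell\le2^{n/2}$, the memory is $O(2^n/\sqrt n)$ bits.
\end{thm}
\begin{proof}
Compute the reflexive and transitive closure of the unobservable transitions, once in $G$ and once in its restriction to $Q_{NS}$. The values of the maps of Construction~\ref{con:strong} on singletons are then obtained in time $O(\ell n^3)$ and with $O(\ell n^2)$ bits. The instance is over the same set $Q$, and so Theorems~\ref{thm:main} and~\ref{thm:red} give the claim.
\end{proof}

The gains over the bounds $O((n+m)2^n)$ and $O(n2^n)$ of Balun and Masopust (2022) are the same as for weak opacity, and the system no longer has to be deterministic. The relations underlying the maps $f_a$ and $g_a$ are contained in the transition relation of $P(G)$ and in its reverse, respectively. Hence the variant without tables for very large alphabets applies here too.

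\section{Conclusions}
We have shown that weak and strong $k$-step opacity can be verified, for all $k$ together, within the worst-case time $O(\ell2^n)$ of constructing the observer. For $\ell\le2^{n/2}$, the memory is $O(2^n/\sqrt n)$ bits. For weak opacity, the number of stored sets matches the worst-case size of certificates that are invariant up to unions.

We have not obtained a running time of $o(2^n)$. For unrestricted alphabets, a search that extends observations one event at a time cannot achieve it. Ryzhikov (2024) constructs, for every $r$, an automaton with $r$ states and $r$ events in which the shortest string that labels no path has length $2^r-1$. Make all its states initial and nonsecret, and add an initial secret state with a loop on every event. Every conflict between $X_u$ and $Y_v$ in the resulting system has $|uv|\ge2^{n-1}-1$. Whether another method reaches time $o(2^n)$, even for a fixed alphabet, remains open.

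\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Arlazarov, V.L., Dinic, E.A., Kronrod, M.A., Faradzev, I.A., 1970. On economical construction of the transitive closure of a directed graph. Soviet Mathematics Doklady 11, 1209--1210.
\item Balun, J., Masopust, T., 2022. Verifying weak and strong $k$-step opacity in discrete-event systems. arXiv:2204.01286.
\item Balun, J., Masopust, T., Osi\v{c}ka, P., 2023. Speed me up if you can: Conditional lower bounds on opacity verification. arXiv:2304.09920.
\item Barnes, G., Buss, J.F., Ruzzo, W.L., Schieber, B., 1998. A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. SIAM Journal on Computing 27, 1273--1282.
\item Bonchi, F., Pous, D., 2013. Checking NFA equivalence with bisimulations up to congruence, in: POPL, pp.~457--468.
\item de Bruijn, N.G., van Ebbenhorst Tengbergen, C., Kruyswijk, D., 1951. On the set of divisors of a number. Nieuw Archief voor Wiskunde 23, 191--193.
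\item Bryans, J.W., Koutny, M., Mazar\'e, L., Ryan, P.Y.A., 2008. Opacity generalised to transition systems. International Journal of Information Security 7, 421--435.
\item De Wulf, M., Doyen, L., Henzinger, T.A., Raskin, J.-F., 2006. Antichains: A new algorithm for checking universality of finite automata, in: CAV, LNCS 4144, pp.~17--30.
\item Falcone, Y., Marchand, H., 2015. Enforcement and validation (at runtime) of various notions of opacity. Discrete Event Dynamic Systems 25, 531--570.
\item Hagerup, T., 2018. Fast breadth-first search in still less space. arXiv:1812.10950.
\item Han, X., Zhang, K., Li, Z., 2022. Verification of strong $K$-step opacity for discrete-event systems. arXiv:2204.04698.
\item Hansel, G., 1966. Sur le nombre des fonctions bool\'eennes monotones de $n$ variables. Comptes Rendus de l'Acad\'emie des Sciences Paris 262, 1088--1090.
\item Jacob, R., Lesage, J.-J., Faure, J.-M., 2016. Overview of discrete event systems opacity: Models, validation, and quantification. Annual Reviews in Control 41, 135--146.
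\item Kleitman, D.J., 1966. On a combinatorial problem of Erd\H{o}s. Proceedings of the American Mathematical Society 17, 139--141.
\item Lan, H., Tong, Y., Guo, J., Giua, A., 2020. Comments on ``A new approach for the verification of infinite-step and $K$-step opacity using two-way observers''. Automatica 122, 109290.
\item Li, X., Hadjicostis, C.N., Li, Z., 2023. Reduced-complexity verification for $K$-step and infinite-step opacity in discrete event systems. arXiv:2310.11825.
\item Ma, Z., Yin, X., Li, Z., 2021. Verification and enforcement of strong infinite- and $k$-step opacity using state recognizers. Automatica 133, 109838.
\item Ryzhikov, A., 2024. On shortest products for nonnegative matrix mortality. arXiv:2405.19622.
\item Saboori, A., Hadjicostis, C.N., 2007. Notions of security and opacity in discrete event systems, in: IEEE Conference on Decision and Control, pp.~5056--5061.
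\item Saboori, A., Hadjicostis, C.N., 2011. Verification of $K$-step opacity and analysis of its complexity. IEEE Transactions on Automation Science and Engineering 8, 549--559.
\item Savitch, W.J., 1970. Relationships between nondeterministic and deterministic tape complexities. Journal of Computer and System Sciences 4, 177--192.
\item Wintenberg, A., Blischke, M., Lafortune, S., Ozay, N., 2022. A general language-based framework for specifying and verifying notions of opacity. Discrete Event Dynamic Systems 32, 253--289.
\item Yates, F., 1937. The Design and Analysis of Factorial Experiments. Imperial Bureau of Soil Science.
\item Yin, X., 2026. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713.
\item Yin, X., Lafortune, S., 2017. A new approach for the verification of infinite-step and $K$-step opacity using two-way observers. Automatica 80, 162--171.
\end{list}

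\end{document}
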